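\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\off}{\mathrm{off}}

\begin{document}
\title{Asymptotically Optimal Private Collective Defense in Linear Grid Models: Residual Release for Many Utilities, Bad Data Detection for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attack on power system measurements can look consistent to every utility separately and still violate the equations that tie their areas together. We ask how well an untrusted analyst can detect it when the utilities communicate only in public and their measurements must remain private. We assume a known linear measurement model and Gaussian differential privacy that scales with the size of a change in the data, and we allow any number of rounds. For any number of utilities, we determine the minimax mean squared error of releasing the system-wide residual, in the limit of long windows and a wide residual range. For two utilities with unknown states, we determine the best limiting receiver operating characteristic against weak Gaussian attacks, over all protocols repeated on many windows. Both answers are given by explicit convex programs. Both are approached by a two-round mechanism in which each utility publishes noisy measurements and then one scalar. The detection converse rests on a Gaussian extremal inequality for interactive protocols with correlated inputs.
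\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{perators} of a power system screen their data by fitting a state to the measurements and testing the size of the residual. Injected data that agree with some other state pass this test \cite{liu}. Such injections are easier to arrange when the meters belong to several utilities, because the attacker may show a different false state to each of them. Only a joint computation exposes the disagreement.

\subsection{Motivation: What Can Utilities Detect Together?}
Ravi, Scaglione, Peisert and Pradhan \cite{ravi} proposed differential privacy (DP) as a basis for collective defense of the grid. Their data holder adds chi-square noise to its residual and hands the result to an untrusted analyst. They compare this with input perturbation, in which noise is added to every measurement.

Their analysis concerns one data holder. With several, neither option is satisfactory. Local residuals carry no information about an attack that is stealthy in each area. Perturbed measurements do carry some, but the privacy noise degrades every consistency check. This leaves open the question behind collective defense: how much can utilities detect together when no one may see their pooled data, and what should they send?

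\subsection{Literature Review}
\subsubsection{Multi-Area Estimation and Grid Privacy}
Distributed state estimation with bad data rejection is treated in \cite{kekatos}. Sankar et al.\ \cite{sankar} study the trade-off between estimation distortion and mutual information leakage among operators. Fisher information serves as a privacy measure for smart meters in \cite{farokhi}, and DP release of voltage phasors is studied in \cite{campbell}. These works do not address the best detection performance under DP.

\subsubsection{Private Testing with a Curator}
Private tests for regression and for parametric hypotheses are developed in \cite{alabi,hung,chen}. They assume that one trusted party holds the data.

\subsubsection{Interactive Protocols}
The closest lower bound is that of McGregor et al.\ \cite{mcgregor}, sharpened by Haitner et al.\ \cite{haitner}. Two parties who privately compute the inner product of $N$-bit vectors, at a constant privacy level, must incur an error of order $\sqrt N$. Kairouz et al.\ \cite{kairouz} find the exactly optimal protocol when each party holds one bit. Chakraborty et al.\ \cite{chakraborty} obtain rates for privately estimating a correlation between variables held by two servers. Under a communication constraint, Hadar et al.\ \cite{hadar} give bounds for interactive correlation estimation whose constants match at zero correlation.

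A standard step in this literature is that independent inputs stay independent given the transcript. We use it for residual release. It does not give the sharp detection limit, because neighboring utilities measure a common unknown state and their data are strongly correlated.

\subsection{Contributions}
All results assume a known linear model and the privacy notion of Definition~\ref{def:dp}.
\begin{itemize}
\item For any number of utilities, we find the limiting minimax error of releasing the system-wide residual, including its constant, over all interactive public protocols (Theorem~\ref{thm:release}).
\item For two utilities, we find the optimal limiting receiver operating characteristic (ROC) against weak Gaussian attacks of any given covariance, for protocols repeated over many windows (Theorem~\ref{thm:roc}). The corresponding ROC is achievable for any number of utilities. We do not prove it optimal for three or more.
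\item One two-round mechanism approaches both limits. A single round is insufficient for optimal detection even on one tie line (Proposition~\ref{prop:tie}).
\item We prove a Gaussian extremal inequality for two-party protocols with correlated inputs (Theorem~\ref{thm:ext}).
\end{itemize}

Several ingredients have precedents. Publishing noisy data and then combining it with one's own exact data is the pattern of two-round private triangle counting \cite{imola}. The proof of Theorem~\ref{thm:ext} rotates two independent copies, as in \cite{lieb,geng}, and conditions on one party's half of a copy, as in direct sum arguments \cite{barak}. To our knowledge, the functional to which we apply these operations and the resulting limits are new.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} gives the mechanism and the theorems, and Section~\ref{sec:perf} evaluates the limits in special cases. Proofs are in the appendices.

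{\bf Notation:} Blocks of vectors and matrices refer to the partition among utilities. $X_\off$ is $X$ with its diagonal blocks set to zero, and $\cO$ is the space of symmetric matrices with zero diagonal blocks. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. The projection of $u$ onto the centered ball of radius $L$ is $[u]_L$.

\section{Preliminaries, Threat Model and Problem Statement}\label{sec:model}
\subsection{Measurement Model and Locally Stealthy Attacks}
At snapshots $t=1,\dots,N$ the measurements are
\begin{equation}
z_t=Hx_t+a_t+\eta_t\in\R^m .
\end{equation}
The states $x_t$ are arbitrary and unknown, $a_t$ is the attack, and the $\eta_t\sim\N(0,\sigma^2I)$ are independent. Let $P$ be the orthogonal projector onto $\col(H)^\perp$. The system-wide residual is
\begin{equation}
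q(z)=z^TQz,\qquad Q=\sigma^{-2}P .
\end{equation}

The rows are divided among $K$ utilities. Utility $k$ has rows $H_k$ and sees only its blocks $z_{t,k}$, which we collect in $z^{(k)}$. An attack is \emph{locally stealthy} if $a_{t,k}\in\col(H_k)$ for all $k$. It then changes no local residual, although $Pa_t$ may be large.

\subsection{Threat Model}
The utilities write messages on a public board. A \emph{protocol} starts with public coins and has an arbitrary finite number of messages. The board determines who speaks next. The speaker draws a message from a density that depends on the board and on its own data, with respect to a reference measure that depends only on the board. Multiplying these densities shows that the transcript $T$ has a density of the form
\begin{equation}\label{eq:rect}
f(\omega\mid z)=\prod_{k=1}^K f_k(\omega,z^{(k)}).
\end{equation}
We call any channel of this form \emph{rectangular}. The analyst reads the whole transcript and has unlimited computing power.

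\begin{remark}[Scope]
The matrix $H$ and the level $\sigma$ are public. We protect the measurements, and unlike \cite{ravi} we do not try to hide $H$. The lower bounds remain valid if hiding $H$ is added as a requirement. There are no secret keys, private channels or computational assumptions. With those, secure computation could emulate a trusted curator.
\end{remark}

\section{Differentially Private Collective Detection}\label{sec:main}
\subsection{Preliminaries}
Fix a finite set $\cV$ of \emph{protected directions} that spans $\R^m$, and put $\bar v=\max_{v\in\cV}\|v\|$. The following definition is Gaussian DP \cite{dong} in the metric form of \cite{chatz}.

\begin{defn}[Private protocol]\label{def:dp}
A protocol is \emph{private} if the following holds for all $v\in\cV$ and $c\in\R$. Whenever two inputs differ in one snapshot only, and there by $cv$, no test between their transcripts has a better ROC than the best test between $\N(0,1)$ and $\N(c,1)$.
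\end{defn}

The choice $\cV=\{e_1/\epsilon,\dots,e_m/\epsilon\}$, which we call \emph{per-measurement privacy}, hides a change of size $\Delta$ in one reading at Gaussian DP level $\epsilon\Delta$. A direction may also describe the effect of one customer's load on all meters.

The guarantee holds for every realization of the data, so it also holds after averaging over sensor noise, as in the ensemble view of \cite{ravi}. Our converses need the guarantee for every realization. They use it only through its data processing consequence
\begin{equation}\label{eq:bc}
\int\sqrt{f(\omega\mid z)f(\omega\mid z+cv)}\,d\omega\ \ge\ e^{-c^2/8},
\end{equation}
where $v$ is placed in any one snapshot.

The answers below are optimizations over the compact convex set
\begin{equation}
\cJ=\{J\succeq0\text{ block diagonal}:\ v^TJv\le1\ \ \forall v\in\cV\}.
\end{equation}

\subsection{The Two-Round Mechanism}
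Call a quadratic form $Y(z,w)$ on $\R^m\times\R^m$ \emph{admissible} if it depends only on $(Pz,w-z)$ and its Hessian $D=\nabla_z^2Y$ is block diagonal. Write $\xi=w-z$ and $d(w)=\nabla_zY(z,w)|_{z=w}$. Taylor's formula gives
\begin{equation}\label{eq:split}
Y(z,w)=Y(w,w)+\sum_k\left(\tfrac12\xi_k^TD_{kk}\xi_k-\xi_k^Td_k(w)\right).
\end{equation}
Once $w$ is public, utility $k$ can evaluate the $k$th term alone.

Take a block diagonal $J\succ0$ with $\kappa:=1-\max_{v\in\cV}v^TJv>0$. Set $L=N^{1/4}$ and $\nu=L(1+\|D\|)\bar v/\sqrt\kappa$.
\begin{enumerate}
\item Utility $k$ publishes $w_{t,k}=z_{t,k}+\xi_{t,k}$ for all $t$, with independent $\xi_{t,k}\sim\N(0,J_{kk}^{-1})$.
\item With $\bar\xi_{t,k}=[w_{t,k}-z_{t,k}]_L$ and fresh noise $\zeta_k\sim\N(0,1)$, utility $k$ publishes the scalar
\[
U_k=\sum_t\left(\tfrac12\bar\xi_{t,k}^TD_{kk}\bar\xi_{t,k}-\bar\xi_{t,k}^T[d_k(w_t)]_L\right)+\nu\zeta_k .
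\]
\end{enumerate}
The analyst forms $\widehat Y=\sum_tY(w_t,w_t)+\sum_kU_k$.

\begin{prop}\label{prop:priv}
The two-round mechanism is private for every $N$.
\end{prop}

\subsection{Optimal Release of the Residual}
Define the minimax error per snapshot by
\[
\mathcal E_N(R)=\inf\ \sup_{\max_t\|Pz_t\|\le R}\ \frac1N\,\E\Big(\tilde q(T)-\sum_tq(z_t)\Big)^2 .
\]
The infimum is over all private protocols and all estimators $\tilde q$. Put
\begin{equation}
V(J)=2\tr\big[(Q_\off J^{-1})^2\big],\qquad V^\star=\inf_{J\in\cJ,\,J\succ0}V(J).
\end{equation}

\begin{thm}[Residual release]\label{thm:release}
For every $H$, every partition among any number of utilities, and every $\cV$, the function $V$ is convex and the following hold.
\begin{enumerate}
\item[(a)] For all $N$ and $R>0$,
\[
\mathcal E_N(R)\ge V^\star\,(1+\pi^2m\bar v^2/R^2)^{-2}.
\]
\item[(b)] For every $R$, the two-round mechanism gives $\limsup_{N\to\infty}\mathcal E_N(R)\le V^\star$.
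\end{enumerate}
The two bounds meet at $V^\star$ as $R\to\infty$.
\end{thm}

The form used in (b) is
\begin{align}
Y(z,w)&=q(z)-\xi^TQ_\off\,\xi\label{eq:Y1}\\
&=\sum_kq(z_k,w_{-k})-(K-1)\,q(w).\nonumber
\end{align}
In words, each utility computes the system-wide residual from its own exact data and the others' noisy data. The remaining error is a mean-zero weighted sum of chi-square variables that does not depend on the data. So a signed version of the chi-square noise proposed in \cite{ravi} is asymptotically optimal for collective release.

\subsection{Optimal Detection}
The best release of $q$ in the worst case need not be the best detector. A detector can exploit the fact that $Pz_t$ is only as large as the sensor noise.

Fix an attack profile $\Gamma\succeq0$ and a strength $\gamma>0$. The range of $\Gamma$ may consist entirely of locally stealthy attacks. Run a protocol for $N$ snapshots independently on $W$ consecutive windows, and let the analyst test
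\begin{equation}\label{eq:hyp}
\mathcal H_0:a_t=0,\qquad
\mathcal H_1:a_t\overset{\text{iid}}{\sim}\N\Big(0,\frac{\gamma\,\Gamma}{\sqrt{NW}}\Big),
\end{equation}
where the attack is independent of the sensor noise. The false alarm probability $P_{fa}$ of a test is its supremum over state sequences, and the detection probability $P_d$ is its infimum. For $\alpha\in(0,1)$, let
\[
P_d^\star(\alpha)=\sup\ \limsup_{W\to\infty}\ \sup\{P_d:P_{fa}\le\alpha\},
\]
where the outer supremum is over all $N$ and all private protocols.

For $\Lambda\succeq0$ and block diagonal $J\succeq0$, define
\begin{multline}\label{eq:I}
\cI_\Lambda(J)=\frac12\min_{B\in\cO}\Big\{\tr\big[((\Gamma-B)\Lambda)^2\big]\\
+2\tr(B\Lambda BJ)+\tr(BJBJ)\Big\},
\end{multline}
and set $\cI^\star=\max_{J\in\cJ}\cI_Q(J)$.

\begin{thm}[Detection]\label{thm:roc}
Fix any $H$, partition, $\cV$ and $\Gamma$.
\begin{enumerate}
\item[(a)] For every $K$, the two-round mechanism gives
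\begin{equation}\label{eq:roc}
P_d^\star(\alpha)\ge\Phi\big(\Phi^{-1}(\alpha)+\gamma\sqrt{\cI^\star}\big).
\end{equation}
\item[(b)] For $K=2$, equality holds in \eqref{eq:roc}, and $\cI_Q$ is concave.
\item[(c)] For $K=2$, $W=1$ and every $N$, each test based on a private protocol satisfies
\[
\arcsin\sqrt{P_d}-\arcsin\sqrt{P_{fa}}\le\tfrac12\gamma\sqrt{\cI^\star}.
\]
\end{enumerate}
\end{thm}

Part (c) involves no limit. It covers protocols that process the whole record at once. The form used in (a) is
\begin{equation}\label{eq:Y2}
Y(z,w)=\tfrac12z^TQ\Gamma Qz-\tfrac12(J\xi-Qz)^TB(J\xi-Qz),
\end{equation}
where $B$ is the minimizer in \eqref{eq:I} for $\Lambda=Q$.

\subsection{A Gaussian Extremal Inequality}
Let $y=(y_1,y_2)\sim\N(0,\Lambda^{-1})$, where $\Lambda\succ0$ need not be block diagonal. For $\delta>0$, call a channel from $y$ to $T$ \emph{$\delta$-smooth} if it applies a rectangular channel to $y+\delta\zeta$, with independent $\zeta\sim\N(0,I)$. If $f$ is its density, write
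\[
g=\nabla_y\log f(T\mid y),\qquad J(T)=\E\,gg^T .
\]
Let $S(y)=\frac12y^T\Lambda\Gamma\Lambda y$. Up to a constant, this is the score of the family $\N(0,\Lambda^{-1}+\theta\Gamma)$ at $\theta=0$. The Fisher information of $T$ about $\theta$ is therefore $\Var\E[S\mid T]$.

\begin{thm}[Extremal inequality]\label{thm:ext}
For every $\delta>0$ and every $\delta$-smooth two-party channel, $J(T)$ is block diagonal and
\[
\Var\E[S\mid T]\le\cI_\Lambda(J(T)).
\]
Moreover, $\cI_\Lambda$ is concave.
\end{thm}

The proof studies the part of $S$ that cannot be written as a sum of two terms, each computable by one party from its own data and $T$. We show that adding Gaussian noise makes this part smallest.

\section{Performance Metrics and Results}\label{sec:perf}
Without privacy, the best limiting ROC is \eqref{eq:roc} with $\cI_0=\frac12\tr[(\Gamma Q)^2]$ in place of $\cI^\star$. Theorem~\ref{thm:roc}(a) with $K=1$ shows that a trusted curator also approaches $\cI_0$. The \emph{efficiency} $\cI^\star/\cI_0$ thus measures the cost of having no curator. Its inverse is the factor by which the observation time must grow to detect the same weak attack.

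In this section we take per-measurement privacy and $\Gamma=P\neq0$, and we put $\tau=\epsilon^2\sigma^2$. Input perturbation with white noise raises the variance from $\sigma^2$ to $\sigma^2+\epsilon^{-2}$, so its efficiency is $\tau^2/(1+\tau)^2$.

\subsection{Performance on an Arbitrary Grid}
Let $r$ be the rank of $P$. Let $r_c=r-\sum_k\dim\col(H_k)^\perp$ be the number of independent checks that remain after all local checks are made.

\begin{prop}\label{prop:any}
For every $H$ and $K$,
\[
\frac{\cI^\star}{\cI_0}\ge\max\left\{\frac{2\tau}{1+2\tau},\ \frac{\tau^2}{\tau^2+r_c/r}\right\}.
\]
\end{prop}

Under strong privacy the efficiency is at least of order $\tau$, against $\tau^2$ for white input perturbation. At a fixed privacy level it tends to one as the share $r_c/r$ of joint checks tends to zero.

\subsection{Performance on a Tie Line}
Suppose that two utilities each meter the same line flow, so $H=(1,1)^T$. Every attack is then locally stealthy.

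\begin{prop}\label{prop:tie}
On the tie line,
\[
\frac{\cI^\star}{\cI_0}=\frac{2\tau(1+\tau)}{1+2\tau(1+\tau)} .
\]
If each utility sends one message that depends only on its data and on public coins, the limiting ROC is at most that of efficiency $\tau/2$.
\end{prop}

Table~\ref{tab} evaluates these formulas. At $\tau=0.01$, white input perturbation needs about $200$ times as many snapshots as the optimal mechanism. Every one-round protocol needs at least $3.9$ times as many.

\begin{table}[h]
\centering
\caption{Detection efficiency on a tie line.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $\tau=0.01$ & $\tau=0.1$ & $\tau=1$\\
\midrule
Local residuals & $0$ & $0$ & $0$\\
White input perturbation & $0.000098$ & $0.0083$ & $0.25$\\
Any one-round protocol & $\le0.005$ & $\le0.05$ & $\le0.5$\\
Two rounds (optimal) & $0.0198$ & $0.180$ & $0.8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
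For a known linear model under metric Gaussian DP, we determined the limiting cost of releasing a system-wide residual by public discussion. For two utilities we also determined the limiting cost of detecting weak Gaussian attacks. In both problems it suffices to publish noisy measurements and then one correction per utility. It remains open whether \eqref{eq:roc} is optimal for three or more utilities. The limits are also unknown when $H$ must be hidden or when only ensemble privacy is required.

\appendices
\section{Privacy and Accuracy of the Mechanism}
We use two properties of \eqref{eq:I} throughout. First, $\tr(MXMX')$ increases with $X,X'\succeq0$ for symmetric $M$, so $\cI_\Lambda(J)$ increases with $\Lambda$ and $J$. Second, it is an infimum of continuous functions, so it is jointly upper semicontinuous. Since $\cJ$ is compact, $\max_\cJ\cI_\Lambda$ is attained and is upper semicontinuous in $\Lambda$.

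\begin{proof}[Proof of Proposition~\ref{prop:priv}]
Shift one snapshot by $cv$. Round one is a Gaussian mechanism with parameter $|c|(v^TJv)^{1/2}\le|c|\sqrt{1-\kappa}$. Given all the $w_t$, the mean of $U_k$ is $L(1+\|D\|)$-Lipschitz in $z_{t,k}$. The mean of $(U_1,\dots,U_K)$ therefore moves by at most $L(1+\|D\|)|c|\bar v=\nu|c|\sqrt\kappa$. Round two thus has parameter at most $|c|\sqrt\kappa$. Under adaptive composition the squares of Gaussian DP parameters add \cite{dong}, and here they sum to at most $c^2$.
\end{proof}

Let $Y_L$ denote the right side of \eqref{eq:split} with $\xi_k$ and $d_k(w)$ clipped at radius $L$. Then
\begin{equation}\label{eq:out}
\widehat Y=\sum_tY_L(z_t,w_t)+\nu\sum_k\zeta_k,\qquad\nu^2=O(\sqrt N).
\end{equation}
An admissible $Y$ is unchanged when $Hx$ is added to both arguments. So $Y(w,w)$ and $d(w)$ depend only on $Pw$, and $Y_L$ depends only on $(Pz,\xi)$. With $u=\|Pz\|+\|\xi\|$ and a constant $C$ independent of $L$,
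\begin{equation}\label{eq:clip}
|Y_L-Y|\le Cu^2\,\mathbf 1\{Cu>L\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:release}(b)]
The form \eqref{eq:Y1} has Hessian $2(Q-Q_\off)$ in $z$, so it is admissible. The errors $\xi_t^TQ_\off\xi_t$ are independent, with mean $\tr(Q_\off J^{-1})=0$ and variance $V(J)$. By \eqref{eq:clip}, the total clipping error has second moment $O(N^2e^{-c_0\sqrt N})$ for some $c_0>0$, uniformly over $\|Pz_t\|\le R$. By \eqref{eq:out}, the mean squared error is $NV(J)+o(N)$. Finally, any positive definite $J\in\cJ$ can be multiplied by a factor just below one to make $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roc}(a)]
We may assume $\cI^\star>0$. Let $J^\star$ be a maximizer and, for small $\beta>0$, put $J=(1-2\beta)J^\star+\beta\bar v^{-2}I$. Then $J\succ0$, $\kappa\ge\beta$, and $\cI_Q(J)\ge(1-2\beta)^2\cI^\star$.

With $F=Q+J$, the minimizer $B$ in \eqref{eq:I} satisfies
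\begin{equation}\label{eq:stat}
(Q\Gamma Q-FBF)_\off=0 .
\end{equation}
Since $J\xi-Qz=Jw-Fz$, the form \eqref{eq:Y2} has Hessian $Q\Gamma Q-FBF$ in $z$. It is therefore admissible. It expands as
\[
Y=\tfrac12(Qz)^T(\Gamma-B)Qz+(Qz)^TBJ\xi-\tfrac12(J\xi)^TBJ\xi .
\]
Under $\mathcal H_0$, the vectors $Qz\sim\N(0,Q)$ and $J\xi\sim\N(0,J)$ are independent. The three terms are uncorrelated, and their variances add up to $\cI_Q(J)$.

Under attack covariance $\theta\Gamma$,
\[
\frac{d}{d\theta}\E_\theta Y=\tfrac12\tr\big(Q(\Gamma-B)Q\Gamma\big)=\cI_Q(J).
\]
The last equality follows by pairing \eqref{eq:stat} with $B$, which gives $\tr(Q(\Gamma-B)QB)=2\tr(BQBJ)+\tr(BJBJ)$.

The law of $\widehat Y$ does not depend on the states. Let the analyst compare the sum of the $W$ outputs with its exact null $(1-\alpha)$-quantile. For fixed $N$, the fourth moments are bounded near $\theta=0$. Lyapunov's central limit theorem then gives the limiting power $\Phi(\Phi^{-1}(\alpha)+\gamma\rho_N)$, where
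\[
\rho_N=\frac{\frac{d}{d\theta}\E_\theta Y_L\big|_{\theta=0}}{(\Var_0Y_L+K\nu^2/N)^{1/2}} .
\]
The numerator equals $\Cov_0(Y_L,\frac12z^TQ\Gamma Qz)$. By \eqref{eq:clip}, $Y_L\to Y$ in mean square as $N\to\infty$, so $\rho_N\to\cI_Q(J)^{1/2}$. Let $\beta\to0$.
\end{proof}

\section{Converse for Residual Release}\label{app:release}
Stack the $N$ snapshots into one vector. A signed permutation of the snapshots preserves the partition among utilities and fixes every matrix $I_N\otimes X$. Averaging a matrix $J$ over these transformations gives $I_N\otimes\bar J$, where $\bar J$ is the mean of its $N$ same-snapshot submatrices. Hence a convex function of $J$ that is invariant under these transformations does not increase when $J$ is replaced by $I_N\otimes\bar J$. We call this step \emph{symmetrization}.

The next lemma is a form of the van Trees inequality.

\begin{lemma}\label{lem:vt}
Let the input of a private protocol have independent coordinates of finite variance. Suppose that each has a density $p_i$ with $\sqrt{p_i}$ absolutely continuous and $4\int((\sqrt{p_i})')^2\le j$. Then the $z^{(k)}$ are independent given $T$, the matrix $\Sigma=\Cov(z\mid T)$ is positive definite almost surely, and
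\[
\E\,v^T\Sigma^{-1}v\le1+j\|v\|^2
\]
for every $v\in\cV$ placed in any snapshot.
\end{lemma}

\begin{proof}
Let $p_0$ be the prior density. By \eqref{eq:rect}, the posterior has a density $p$ that factors over the utilities. This gives the first two claims.

Let $\bar z$ be the posterior mean, and put $\rho=v^T\Sigma^{-1}v$, $p_c=p(\cdot-cv)$ and $h_c^2=\int(\sqrt{p_c}-\sqrt p)^2$. The function $\ell(z)=v^T\Sigma^{-1}(z-\bar z-cv/2)$ satisfies
\[
\int\ell\,(p_c-p)=c\rho,\qquad\int\ell^2(p_c+p)=2\rho\,(1+c^2\rho/4).
\]
By Cauchy--Schwarz and $(\sqrt{p_c}+\sqrt p)^2\le2(p_c+p)$,
\[
\frac{c^2\rho}{1+c^2\rho/4}\le4h_c^2 .
\]
On the other hand, \eqref{eq:bc} gives
\[
\E h_c^2\le2-2e^{-c^2/8}\int\sqrt{p_0(z)p_0(z-cv)}\,dz .
\]
The integral is at least $1-\frac{c^2}2\int(v^T\nabla\sqrt{p_0})^2\ge1-c^2j\|v\|^2/8$. Hence $4\E h_c^2\le c^2(1+j\|v\|^2)$. Divide by $c^2$, let $c\to0$, and use monotone convergence.
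\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}(a)]
For symmetric $M$, the map $J\mapsto\tr[(MJ^{-1})^2]$ is convex on $J\succ0$. This is a case of a theorem of Ando \cite{ando}, and it has a short direct proof. By congruence, it suffices to expand at $J=I$ in a diagonal direction $\mathrm{diag}(x_i)$. The second-order coefficient is $\sum_{i,l}M_{il}^2(x_i^2+x_ix_l+x_l^2)\ge0$. So $V$ is convex, as is its analogue $V_N$ for $\mathbf Q=I_N\otimes Q$.

Give each input coordinate independently the density $b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$, where $b=R/\sqrt m$. Then $\|Pz_t\|\le R$, and Lemma~\ref{lem:vt} applies with $j=\pi^2m/R^2$.

Condition on $T$ and write $e=z-\E[z\mid T]$. The target $z^T\mathbf Qz$ is a sum of functions of single blocks $e_k$, plus $2\sum_{k<l}e_k^T\mathbf Q_{kl}e_l$. The blocks are independent and centered. Each bilinear term is therefore uncorrelated with the other bilinear terms and with every function of one block. It follows that
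\[
\Var(z^T\mathbf Qz\mid T)\ge4\sum_{k<l}\tr(\mathbf Q_{kl}\Sigma_{ll}\mathbf Q_{lk}\Sigma_{kk})=V_N(\Sigma^{-1}).
\]

The block diagonal matrix $F=\E\Sigma^{-1}$ is finite, by Lemma~\ref{lem:vt} and because $\cV$ spans $\R^m$. By Jensen's inequality and symmetrization, every estimator has Bayes risk at least $V_N(F)\ge NV(\bar F)$. Lemma~\ref{lem:vt} gives $\bar F/(1+j\bar v^2)\in\cJ$. Since $V$ is homogeneous of degree $-2$, the claim follows.
\end{proof}

\section{Proof of the Extremal Inequality}
\emph{Step 1: Regularity.} The density of a $\delta$-smooth channel is $f=f_1(\omega,y_1)f_2(\omega,y_2)$, where each factor is a Gaussian convolution. For almost every transcript, both factors are positive and smooth. Put $G=-\nabla_y^2\log f$, which is block diagonal. Differentiating the convolution gives
\[
g=\delta^{-1}\E[\zeta\mid y,T],\qquad G=\delta^{-2}\big(I-\Cov(\zeta\mid y,T)\big).
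\]
Higher derivatives of $\log f$ are scaled conditional cumulants of $\zeta$. All these derivatives thus have moments of every order, bounded in terms of $\delta$ and the dimension alone. This justifies the integrations by parts below.

Since $gg^T-G=\delta^{-2}\E[\zeta\zeta^T-I\mid y,T]$ has mean zero, $J(T)=\E G$ is block diagonal. We also have
\begin{equation}\label{eq:Delta}
\Delta(T):=\E\|G-J(T)\|_F^2\le C_\delta
\end{equation}
with one constant for all $\delta$-smooth channels.

Call a random variable \emph{additive} if it equals $u_1(y_1,T)+u_2(y_2,T)$ with both terms square integrable. Define
\[
\cR(T)=\inf_{u\text{ additive}}\E(S-u)^2 .
\]
Because $\E[S\mid T]$ is additive,
\begin{equation}\label{eq:info}
\Var\E[S\mid T]\le\Var S-\cR(T).
\end{equation}

\emph{Step 2: A bound with an error term.} Fix $B\in\cO$. Let $p(y,\omega)$ be the joint density of $(y,T)$, and put $s=\nabla_y\log p=g-\Lambda y$. Since $\tr(BG)=0$,
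\[
\psi:=\frac{\tr(B\nabla^2_yp)}{2p}=\tfrac12\big(s^TBs-\tr(B\Lambda)\big).
\]
Every term of $p\psi$ contains a derivative in $y_1$ and a derivative in $y_2$. Thus $\E[\psi\mid y_k,T]=0$ for $k=1,2$, and $\psi$ is orthogonal to all additive variables.

Integrating by parts twice gives $\E\psi S=\frac12\tr(B\Lambda\Gamma\Lambda)$ and $\E\psi^2=\frac12\E\tr(B\nabla^2\psi)$. Here
\[
\nabla^2\psi=(\Lambda+G)B(\Lambda+G)+\sum_i(Bs)_i\nabla^2s_i .
\]
Each $\nabla^2s_i$ is block diagonal, so the sum contributes nothing to the trace against $B$. Therefore
\begin{align*}
\E\psi^2&=\tfrac12\E\tr\big[(B(\Lambda+G))^2\big]\\
&\le\tfrac12\tr\big[(B(\Lambda+J(T)))^2\big]+\tfrac12\|B\|^2\Delta(T).
\end{align*}
Define
\[
\varphi_B(J)=\tr(B\Lambda\Gamma\Lambda)-\tfrac12\tr\big[(B(\Lambda+J))^2\big],
\]
which decreases with $J\succeq0$. For additive $u$ we have $\E(S-u)^2\ge2\E\psi S-\E\psi^2$. Hence
\begin{equation}\label{eq:dual}
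\cR(T)\ge\varphi_B(J(T))-\tfrac12\|B\|^2\Delta(T).
\end{equation}
The next two steps remove the last term.

\emph{Step 3: Doubling.} Let $(y',T')$ be an independent copy of $(y,T)$, and set $y^\pm=(y\pm y')/\sqrt2$. The vectors $y^+$ and $y^-$ are independent, each with the law of $y$. Define two channels:
\begin{align*}
T^+&=(T,T',y_2^-)&&\text{with input }y^+,\\
T^-&=(T,T',y^+)&&\text{with input }y^-.
\end{align*}

Both are $\delta$-smooth. To see this, rotate the smoothing noises into $\zeta^\pm$ in the same way. To produce $T^+$ from $y^++\delta\zeta^+$, draw $y_2^-$ publicly. Party 1 privately draws $\zeta_1^-$, and draws $y_1^-$ from its law given $y_2^-$. Party 2 privately draws $\zeta_2^-$. They rotate back and apply the underlying rectangular channel twice. The private draws are independent given $y_2^-$, so integrating them out preserves the product form. For $T^-$, the vector $y^+$ is public and each $\zeta_k^+$ is private.

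By the chain rule, the matrix $G$ of the channel $T^-$ is $(G+G')/2$. Hence
\begin{equation}\label{eq:half}
J(T^-)=J(T),\qquad\Delta(T^-)=\Delta(T)/2 .
\end{equation}
Likewise, the channel from $y^+$ to $(T,T',y^-)$ has Fisher matrix $J(T)$. Discarding $y_1^-$ replaces its score by a conditional expectation, so $J(T^+)\preceq J(T)$.

We claim that
\begin{equation}\label{eq:super}
2\cR(T)\ge\cR(T^+)+\cR(T^-).
\end{equation}
Take an additive $u$. Adding a constant, we may assume $\E(S-u)=0$. Let $Z$ be the sum of $S-u$ and its independent copy, so that $\E Z^2=2\E(S-u)^2$. Since $S$ is a quadratic form,
\[
Z=S(y^+)+S(y^-)-A_1-A_2,
\]
where $A_k$ is a square integrable function of $(y_k^+,y_k^-,T,T')$.

Let $\mathcal G$ be generated by $(y^+,y_2^-,T,T')$. By the product form, the conditional density of $y_1^-$ given $\mathcal G$ is proportional to
\[
e^{-(y^-)^T\Lambda y^-/2}\,f_1\Big(T,\frac{y_1^++y_1^-}{\sqrt2}\Big)f_1\Big(T',\frac{y_1^+-y_1^-}{\sqrt2}\Big).
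\]
This does not involve $y_2^+$. So $A_0=\E[A_1-S(y^-)\mid\mathcal G]$ is a function of $(y_1^+,y_2^-,T,T')$, and
\begin{align*}
\E[Z\mid\mathcal G]&=S(y^+)-A_0-A_2,\\
Z-\E[Z\mid\mathcal G]&=S(y^-)-A_1+A_0 .
\end{align*}
In the first line, $A_0$ is a function of $(y_1^+,T^+)$ and $A_2$ is a function of $(y_2^+,T^+)$. Its second moment is therefore at least $\cR(T^+)$. In the second line, $A_1$ is a function of $(y_1^-,T^-)$ and $A_0$ is a function of $(y_2^-,T^-)$. Its second moment is at least $\cR(T^-)$. The two lines are orthogonal and sum to $Z$, which proves \eqref{eq:super}.

\emph{Step 4: Removing the error term.} Fix $\delta$ and a block diagonal $J\succeq0$. The class of $\delta$-smooth channels with $J(T)\preceq J$ is closed under both operations of Step 3. Let $\cR_*$ be the infimum of $\cR$ over this class. By \eqref{eq:super}, every member satisfies
\[
\cR(T^-)-\cR_*\le2\,(\cR(T)-\cR_*).
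\]
Choose a member with $\cR(T)\le\cR_*+\beta$ and apply the minus operation $n$ times. By \eqref{eq:Delta}, \eqref{eq:dual} and \eqref{eq:half},
\[
\cR_*+2^n\beta\ge\varphi_B(J)-2^{-n-1}\|B\|^2C_\delta .
\]
Let $\beta\to0$ and then $n\to\infty$. As $B$ and $J$ were arbitrary, every $\delta$-smooth channel satisfies
\begin{equation}\label{eq:core}
\cR(T)\ge\varphi(J(T)),\qquad\varphi:=\max_{B\in\cO}\varphi_B .
\end{equation}
Now $\Var S=\frac12\tr[(\Gamma\Lambda)^2]$, and expanding \eqref{eq:I} shows that $\cI_\Lambda=\Var S-\varphi$. Together with \eqref{eq:info}, this proves the inequality of Theorem~\ref{thm:ext}.

\emph{Step 5: Concavity.} For block diagonal $J\succ0$, let $T_J$ add $\N(0,J^{-1})$ noise to $y$. This channel is $\delta$-smooth for small $\delta$ and has $G=J$. With $F=\Lambda+J$, the maximizer $B$ in \eqref{eq:core} satisfies $(\Lambda\Gamma\Lambda-FBF)_\off=0$. So $S-\psi$ is a quadratic with block diagonal Hessian in $y$, and it is additive. Thus
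\[
\cR(T_J)\le\E\psi^2=\tfrac12\tr[(BF)^2]=\varphi(J).
\]
Now let a public fair coin choose between $T_J$ and $T_{J'}$. The resulting channel has Fisher matrix $(J+J')/2$, and its value of $\cR$ is at most $(\varphi(J)+\varphi(J'))/2$. By \eqref{eq:core}, $\varphi$ is midpoint convex on positive definite matrices. It is continuous on $J\succeq0$ because $\Lambda\succ0$. Hence $\varphi$ is convex and $\cI_\Lambda$ is concave. \hfill$\square$

\section{Converse for Detection}\label{app:det}
We prove Theorem~\ref{thm:roc}(b) and (c). Draw the states independently from $\N(0,\lambda I)$. Averaging over states cannot increase $P_{fa}$ or decrease $P_d$. Fix $0<\delta<\sigma$ and split off part of the sensor noise, writing $z_t=y_t+\delta\zeta_t$. Under attack covariance $\theta\Gamma$ with $\theta\ge0$, the $y_t$ are independent centered Gaussian vectors with precision
\[
\Lambda_\theta=\big((\sigma^2-\delta^2)I+\lambda HH^T+\theta\Gamma\big)^{-1}\preceq\Lambda_0 .
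\]

The transcript of one window is a $\delta$-smooth channel with input $y=(y_t)_{t\le N}$. By Cauchy--Schwarz, \eqref{eq:bc} survives averaging over $\zeta$. The smoothed density therefore obeys
\[
\int\Big(\sqrt{f(\omega\mid y+cv)}-\sqrt{f(\omega\mid y)}\Big)^2d\omega\le c^2/4 .
\]
Dividing by $c^2$ and applying Fatou's lemma gives $\E[(v^Tg)^2\mid y]\le1$. So the symmetrization $\bar J$ of $J(T)$ lies in $\cJ$.

Let $i(\theta)$ be the Fisher information of the transcript about $\theta$. Apply Theorem~\ref{thm:ext} with $I_N\otimes\Lambda_\theta$ and $I_N\otimes\Gamma$. Symmetrize, using concavity, and restrict the minimum in \eqref{eq:I} to matrices $I_N\otimes B$. This gives
\begin{equation}\label{eq:fisher}
i(\theta)\le N\,\cI_{\Lambda_\theta}(\bar J)\le N\max_{J\in\cJ}\cI_{\Lambda_0}(J).
\end{equation}
As $\lambda\to\infty$ and $\delta\to0$ we have $\Lambda_0\to Q$. By upper semicontinuity, the limit superior of the last maximum is at most $\cI^\star$.

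For (b) we use two standard facts. First, differentiability in quadratic mean is preserved by a channel, and the new score is the conditional expectation of the old one \cite[Lemma~25.34]{vdv}. Second, consider $W$ independent observations from such a family with information $i(0)$. Level-$\alpha$ tests of $\theta=0$ against $\theta=h/\sqrt W$ have limiting power at most $\Phi(\Phi^{-1}(\alpha)+h\sqrt{i(0)})$ \cite[Theorems~7.2 and 15.4]{vdv}. Take $h=\gamma/\sqrt N$, apply \eqref{eq:fisher}, and pass to the limit in $\lambda$ and $\delta$. Concavity of $\cI_Q$ follows from $\cI_Q=\inf_{\beta>0}\cI_{Q+\beta I}$ and Theorem~\ref{thm:ext}.

For (c), let $b(\theta)$ be the rejection probability averaged over states. Its derivative is the covariance of the test with the score, so $|b'|\le\sqrt{b(1-b)\,i}$. That is, $|(\arcsin\sqrt b)'|\le\frac12\sqrt i$. Integrate over $0\le\theta\le\gamma/\sqrt N$, apply \eqref{eq:fisher}, and pass to the same limit. \hfill$\square$

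\section{Proofs for the Special Cases}
Rescale so that $\sigma=1$. Then $\tau I\in\cJ$ and $\cI_0=r/2$. At $J=\tau I$, the expression in braces in \eqref{eq:I} is
\[
\Xi(B)=\|P-PBP\|_F^2+2\tau\|PB\|_F^2+\tau^2\|B\|_F^2 .
\]

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Subtracting the block diagonal projector onto $\bigoplus_k\col(H_k)^\perp$ from $P$ leaves a projector of rank $r_c$. So $\|P_\off\|_F^2\le r_c$. For $B\in\cO$,
\[
r\le\sqrt r\,\|P-PBP\|_F+\tr(PB).
\]
The last term is at most $\sqrt r\,\|PB\|_F$, and it is also at most $\sqrt{r_c}\,\|B\|_F$. Cauchy--Schwarz now gives
\[
r^2\le\Xi(B)\,\min\{r+r/(2\tau),\ r+r_c/\tau^2\}.
\]
The claim follows from $\cI^\star/\cI_0\ge\min_B\Xi(B)/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tie}]
Here $\tau I$ is the largest element of $\cJ$. If $B$ has off-diagonal entry $b$, then $\Xi(B)=(1+b)^2+2\tau(1+\tau)b^2$. Minimizing over $b$ gives the formula.

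For the one-round bound, draw the states from $\N(0,1-\theta/2)$ when the attack covariance is $\theta P$. Then $z_t$ has the law of $Hx_t'+\eta_t'$. Here $x_t'\sim\N(0,1)$, and $\eta_t'$ is an independent Gaussian pair with unit variances and correlation $-\theta$. Give the $x_t'$ to the analyst, and let $\mathcal C$ be generated by them and the public coins.

Collect the noise of utility $k$ in $\eta'_k\in\R^N$. The score at $\theta=0$ is $-\eta_1'^T\eta_2'$. Given $\mathcal C$, the two pairs of noise and message are independent. Put $\mu_k=\E[\eta_k'\mid T,\mathcal C]$ and $M_k=\E[\mu_k\mu_k^T\mid\mathcal C]$. The information in one window is then
\[
\E(\mu_1^T\mu_2)^2=\E\tr(M_1M_2)\le\tfrac12\E\tr(M_1^2+M_2^2).
\]

We have $M_k=I-\bar\Sigma_k$, where $0\prec\bar\Sigma_k\preceq I$ is the posterior covariance of $\eta_k'$ averaged given $\mathcal C$. Apply Lemma~\ref{lem:vt} conditionally on the $x_t'$, with $j=1$. With Jensen's inequality it gives $\E\tr(\bar\Sigma_k^{-1}-I)\le N\tau$. Since $(1-u)^2\le(u^{-1}-1)/4$ on $(0,1]$, the information is at most $N\tau/4=N\cI_0\,\tau/2$. The power bound quoted in Appendix~\ref{app:det} completes the proof.
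\end{proof}

\end{document}
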